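# Optimal Sample Complexity of Variable Selection for Kernel Two-Sample Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Dey and Xie select $d$ of $D$ variables for a two-sample test by maximizing a variance-regularized maximum mean discrepancy (MMD). For linear, quadratic and Gaussian kernels, they obtain type-II error $O(n_{\rm Te}^{-1/2})$ from $n_{\rm Te}$ testing samples, after training on samples of order $d^2\log(D/d)$, $d^4\log(D/d)$ and $d\log(D/d)$. We determine the optimal rates. Let $\Delta$ be the largest squared MMD in the kernel family. For fixed kernel parameters and data range, the three sample sizes become $\sqrt d\log(eD/d)/\Delta$, $d\log(eD/d)/\Delta$ and $\log(eD)/\Delta$, and the type-II error decays exponentially. In particular, the Gaussian kernel pays nothing for the number of selected variables. We prove matching lower bounds for all tests. For the Gaussian kernel we also find the sharp dependence on the bandwidth, which differs for bounded, sub-Gaussian and arbitrary data.

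## 1. Introduction

A two-sample test receives independent i.i.d. samples $\mathbf x^n=\{x_i\}_{i=1}^n$ and $\mathbf y^n=\{y_i\}_{i=1}^n$ from distributions $\mu$ and $\nu$ on $\mathbb R^D$, and decides between $\mathcal H_0:\mu=\nu$ and $\mathcal H_1:\mu\ne\nu$. When $D$ is large, one also wants a short list of variables on which the difference is visible.

Wang, Dey and Xie [1] do both with one procedure. They learn a kernel on $d$ variables from training data and run an MMD test on the remaining data. Their Testing Power theorem gives sufficient training sizes and a polynomial bound on the type-II error. It leaves open how many samples the procedure really needs, and whether another test could use fewer.

We answer both questions up to universal constants. The table gives the result at constant error probabilities. Here $c$ is the offset of the quadratic kernel, $\sigma$ is the Gaussian bandwidth, and $R$ is the scale of one coordinate. The sizes in [1] suppress the signal strength. Their proof compares an error of order $n^{-1/2}$ with a margin of at most $\Delta$, which costs a further factor $\Delta^{-2}$.

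| Kernel and data | Training size in [1] | Optimal sample size |
|---|---|---|
| Linear | $d^2\log(D/d)$ | $\sqrt d\,\log(eD/d)/\Delta$ |
| Quadratic | $d^4\log(D/d)$ | $(d+c\sqrt d)\log(eD/d)/\Delta$ |
| Gaussian, bounded data, fixed $R/\sigma$ | $d\log(D/d)$ | $\log(eD)/\Delta$ |
| Gaussian, sub-Gaussian data, fixed $R/\sigma\ge1$ | not covered | $\log(eD)/\Delta$ |
| Gaussian, arbitrary data | not covered | $d\log(eD/d)/\Delta$ |

Our contributions are the following.

- **Upper bounds.** The selection rule of [1], followed by a permutation test, attains every rate in the table with exponentially small type-II error (Theorem 1). The admissible range of the variance regularizer no longer depends on the unknown distributions.
- **Lower bounds.** No test does better by more than a universal constant, jointly in $D$, $d$, $\Delta$, the kernel parameters and both error probabilities (Theorem 2).
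- **The role of the bandwidth.** The Gaussian kernel behaves as if it selected only $r$ variables. When $b=R^2/\sigma^2\ge1$, the correct value is $r=\min\{d,b\}$ for bounded data, $r=\min\{d,b\log(eb)\}$ for sub-Gaussian data, and $r=d$ for arbitrary data.
- **Computation.** For linear and quadratic kernels, sorting attains the optimal testing rates, with no integer programming (Corollary 2).

**Notations.** We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The $s$-th entry of a vector $z$ is $z^{(s)}$, its entrywise absolute value is $|z|$, and $e_s$ is a standard basis vector. The point mass at $x$ is $\delta_x$. The symbols $C,C_0,C_1,C_2$ denote positive universal constants, and $C$ may change between occurrences. For a bounded symmetric function $G$ and finite signed measures $\eta,\eta'$, put
$$G[\eta,\eta']=\iint G\,d\eta\,d\eta',\qquad G[\eta]=G[\eta,\eta].$$

### Related work

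**Variable selection.** Coordinate weights in MMD tests are also learned in [2, 3]. Liu and Ruan [4] study a class of objectives that includes the weighted Gaussian MMD. For suitable kernels they recover main effects with a sample size logarithmic in $D$, when the noise variables are independent of the signal variables. We allow arbitrary dependence and study the minimax testing rate.

**Kernel two-sample tests.** For the MMD test [5] with a fixed kernel, optimal separation rates [6, 7] and error exponents [8] are known. For learned kernels, [9, 10] give uniform errors of order $n^{-1/2}$ for the squared MMD.

The closest power guarantee is that of MMD-FUSE [11]. It detects a mixture $\rho$ of kernels bounded by one when the squared MMD exceeds $C(1/\beta+\log(1/\alpha)+\mathrm{KL}(\rho\|\pi))/n$. Here $\pi$ is a prior and $\alpha,\beta$ are the error probabilities. With suitable priors, this yields the upper bounds in the first two rows of the table, for a different test and constant $\beta$. For those rows, our contributions are the guarantee for the sparse selector, the logarithmic dependence on $1/\beta$, and the lower bounds. For the Gaussian kernel, applying [11] to a net of the weight vectors costs order $d\log(eD/d)$ or more.

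**Kernel learning.** Sriperumbudur et al. [12] reduce uniform estimation of the MMD to a Rademacher chaos, and we use this reduction. Bounds for combinations of base kernels appear in [13]. Bounds through pseudo-dimension appear in [14, 15], and our upper bound in the last row follows their chaining method.

For bounded and sub-Gaussian data, we combine the change of measure used in [11] with the identity behind the Poisson estimator [16]; see also the random Maclaurin features of [17]. To our knowledge, the resulting sharp Gaussian rates and the matching lower bounds are new.

## 2. Background

Put $\gamma=\mu-\nu$, $\gamma_i=\delta_{x_i}-\delta_{y_i}$ and $\widehat\gamma=n^{-1}\sum_i\gamma_i$.

**Definition 1 (Maximum Mean Discrepancy).** For a kernel $K$, let $\mathrm{MMD}^2(K)=K[\gamma]$. With $H_{i,j}=K[\gamma_i,\gamma_j]$, its estimator and the associated variance estimator are
$$\widehat{\mathrm{MMD}}^2(K)=\frac{1}{n(n-1)}\sum_{i\ne j}H_{i,j},\qquad 
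\widehat\sigma^2(K)=\frac4{n^3}\sum_i\Big(\sum_jH_{i,j}\Big)^2-\frac4{n^4}\Big(\sum_{i,j}H_{i,j}\Big)^2 .$$

Fix $d\in[D]$ and let $\mathcal Z=\{z\in\mathbb R^D:\|z\|_2=1,\ \|z\|_0\le d\}$. For $s\in[D]$, let $k_s$ be a measurable positive semidefinite kernel acting on coordinate $s$, with $|k_s|\le1$. The linear, quadratic and Gaussian families of [1] are, for $z\in\mathcal Z$,
$$K_z=\sum_sz^{(s)}k_s,\qquad K_z=\Big(\sum_sz^{(s)}k_s+c\Big)^2,\qquad K_z=\exp\Big(-\sum_s(z^{(s)})^2\psi_s\Big),$$
where $c\ge0$ and $\psi_s(x,y)=(x^{(s)}-y^{(s)})^2/(2\sigma^2)$. The first two can be indefinite when $z$ has negative entries. We keep the notation of Definition 1 in that case.

## 3. Formulation

The signal available to a kernel family is
$$\Delta=\Delta(\mu,\nu)=\max_{z\in\mathcal Z}\mathrm{MMD}^2(K_z).$$
We consider five settings. Each specifies a class $\mathcal P$ containing $\mu$ and $\nu$, a scale $M$, and a complexity $\Lambda\ge1$. Recall that $b=R^2/\sigma^2$.

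| Setting | Kernel | Class $\mathcal P$ | $M$ | $r$ |
|---|---|---|---|---|
| (I) | Linear | all distributions | $\sqrt d$ | – |
| (II) | Quadratic | all distributions | $d+2c\sqrt d$ | – |
| (III) | Gaussian | supported in $[-R,R]^D$ | $\min\{1,b\}$ | $\min\{d,\max\{1,b\}\}$ |
| (IV) | Gaussian, $b\ge1$ | $\mathbb E\,e^{(x^{(s)}/R)^2}\le e$ for all $s$ | $1$ | $\min\{d,b\log(eb)\}$ |
| (V) | Gaussian | all distributions | $1$ | $d$ |

The complexity is
$$\Lambda=\log(eD/d)\ \text{ in (I)–(II)},\qquad \Lambda=r\log(eD/r)\ \text{ in (III)–(V)}.$$

**Definition 2 (Sample Complexity).** Let $n^*(\Delta_0,\alpha,\beta)$ be the least $n$ for which some test based on $(\mathbf x^n,\mathbf y^n)$, possibly randomized, has the following two properties. Its type-I error is at most $\alpha$ for all $\mu=\nu\in\mathcal P$. Its type-II error is at most $\beta$ for all $\mu,\nu\in\mathcal P$ with $\Delta(\mu,\nu)\ge\Delta_0$.

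## 4. Algorithm

We analyze the procedure of [1], with the usual finite-sample form of the permutation $p$-value.

**Algorithm 1.** The inputs are a level $\alpha\in(0,1)$, a regularizer $\lambda\ge0$, and an integer $N_p$ with $\alpha(N_p+1)\ge1$.

1. Split each sample into a training part of size $n_{\rm Tr}\ge2$ and a testing part of size $n_{\rm Te}\ge2$.
2. On the training data, find $\hat z\in\mathcal Z$ that maximizes $\widehat F(z)=\widehat{\mathrm{MMD}}^2(K_z)-\lambda\widehat\sigma^2(K_z)$ up to an additive error $\omega\ge0$.
3. On the testing data, compute $T=\widehat{\mathrm{MMD}}^2(K_{\hat z})$. Recompute it after $N_p$ independent uniform permutations of the pooled testing points, obtaining $T_1,\dots,T_{N_p}$.
4. Reject $\mathcal H_0$ if $1+\#\{j:T_j\ge T\}\le\alpha(N_p+1)$.

**Sorting variant.** Take $\lambda=0$. For the linear kernel, $\widehat F$ is linear in $z$. As observed in [1], it is maximized by keeping its $d$ coefficients of largest magnitude and normalizing. For the quadratic kernel, we instead maximize over the larger family
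$$K_{V,z}=\sum_{s,s'}V^{(s,s')}k_sk_{s'}+2c\sum_sz^{(s)}k_s+c^2,\qquad \|V\|_F=1,\ \|V\|_0\le d^2,\ z\in\mathcal Z. \tag{1}$$
This takes two sorts, after $O(n_{\rm Tr}^2D^2)$ operations to compute the coefficients. The kernel (1) may use more than $d$ variables.

## 5. Statistical Properties

All statements in this section hold in each of Settings (I)–(V) unless specified otherwise. Proofs are in the supplement. We begin with a concentration bound whose leading term shrinks with the signal.

**Proposition 1 (Signal-Dependent Concentration).** Let $n\ge2$, $t\ge0$ and $\varepsilon=C_1M(\Lambda+t)/n$. With probability at least $1-e^{-t}$, every $z\in\mathcal Z$ satisfies
$$\big|\widehat{\mathrm{MMD}}^2(K_z)-\mathrm{MMD}^2(K_z)\big|\le2\sqrt{\Delta\varepsilon}+2\varepsilon,\qquad 0\le\widehat\sigma^2(K_z)\le16M(\sqrt\Delta+\sqrt\varepsilon)^2 .$$
For a single fixed $z$, the same holds with $\Lambda$ replaced by $1$.

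For the Gaussian kernel on bounded data, the proof writes $K_z$ exactly as an average of products with $2b$ factors in expectation, each depending on one coordinate. The expected number of factors does not depend on $d$. These products need not be positive semidefinite, but after symmetrization only their boundedness matters.

**Proposition 2 (Quality of the Selected Kernel).** Let $0\le\lambda\le1/(32M)$, and let $\varepsilon$ be as above with $n=n_{\rm Tr}$. With probability at least $1-e^{-t}$,
$$\mathrm{MMD}^2(K_{\hat z})\ge(1-16\lambda M)\Delta-5\sqrt{\Delta\varepsilon}-5\varepsilon-\omega .$$

We now state the two main results.

**Theorem 1 (Testing Power).** Algorithm 1 has type-I error at most $\alpha$. If $\Delta>0$, $0\le\lambda\le1/(32M)$ and $\omega\le\Delta/8$, then its type-II error is at most
$$\exp\Big(\Lambda-\frac{n_{\rm Tr}\Delta}{C_0M}\Big)+\frac7\alpha\exp\Big(-\frac{n_{\rm Te}\Delta}{C_0M}\Big). \tag{2}$$

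The lower bound requires nondegenerate base kernels. The Gaussian base kernels used in [1] satisfy the next assumption at every bandwidth.

**Assumption 1.** In Settings (I)–(II), for each $s$ there are $u_s^+,u_s^-\in\mathbb R$ with $k_s(u_s^+,u_s^+)=k_s(u_s^-,u_s^-)=1$ and $|k_s(u_s^+,u_s^-)|\le1/2$.

**Theorem 2 (Optimal Sample Complexity).** Under Assumption 1, for all $\alpha,\beta\in(0,1/4]$ and $0<\Delta_0\le M/C$,
$$\frac{M}{C\Delta_0}\Big(\Lambda+\log\frac1{\alpha\beta}\Big)\ \le\ n^*(\Delta_0,\alpha,\beta)\ \le\ \frac{CM}{\Delta_0}\Big(\Lambda+\log\frac1{\alpha\beta}\Big).$$
Algorithm 1 attains the upper bound.

Lemma 1 below shows that $\Delta\le4M$ always. The restriction on $\Delta_0$ therefore excludes only signals within a constant factor of the largest possible one.

**Corollary 1 (Optimal Training Size).** Under the assumptions of Theorem 2, suppose a rule uses $n_{\rm Tr}$ samples from each distribution to choose $\hat z\in\mathcal Z$. Suppose that $\mathrm{MMD}^2(K_{\hat z})\ge\Delta/4$ with probability at least $7/8$, for all $\mu,\nu\in\mathcal P$ with $\Delta\ge\Delta_0$. Then $n_{\rm Tr}\ge(\Lambda/C-C)M/\Delta_0$.

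**Corollary 2 (Polynomial-Time Tests).** In Settings (I)–(II), the sorting variant has type-I error at most $\alpha$ and type-II error at most (2).

**Remark 1 (Regularization).** For the three kernels, the analysis in [1] takes $\lambda$ below $\Delta/(16d)$, $\Delta/(16(2d+2c^2)^2)$ and $\Delta/16$, respectively. These ranges shrink to zero with the unknown signal. The range in Theorem 1 does not involve $\Delta$, and it contains them whenever $\Delta\le M/2$.

## 6. Conclusion

Variance-regularized MMD selection is minimax optimal for all three kernel families of [1], with sample sizes polynomially smaller than those proved there. For the Gaussian kernel, the cost of selection is governed by the bandwidth and the tails of the data, and $d$ acts only as a cap.

Two questions remain. Our lower bounds use dependent coordinates, so smaller samples may suffice for product distributions. We also give no polynomial-time method for Step 2 with the Gaussian kernel, or for selecting only $d$ variables with the quadratic kernel.

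## References

1. J. Wang, S. S. Dey, Y. Xie. Variable selection for kernel two-sample tests. arXiv:2302.07415.
2. D. J. Sutherland et al. Generative models and model criticism via optimized maximum mean discrepancy. ICLR, 2017.
3. K. Mitsuzawa, M. Kanagawa, S. Bortoli, M. Grossi, P. Papotti. Variable selection in maximum mean discrepancy for interpretable distribution comparison. arXiv:2311.01537.
4. K. Liu, F. Ruan. A self-penalizing objective function for scalable interaction detection. arXiv:2011.12215.
5. A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, A. Smola. A kernel two-sample test. JMLR 13, 2012.
6. I. Kim, A. Schrab. Differentially private permutation tests: applications to kernel methods. arXiv:2310.19043.
7. I. Choi, S. Pandey, P. Sarkar. Minimax-optimal kernel two-sample testing in sub-quadratic time. arXiv:2612.05470.
8. S. Zhu, B. Chen, Z. Chen, P. Yang. Asymptotically optimal one- and two-sample testing with kernels. arXiv:1908.10037.
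9. F. Liu et al. Learning deep kernels for non-parametric two-sample tests. ICML, 2020.
10. Y. Ni, X. Huo. A uniform concentration inequality for kernel-based two-sample statistics. arXiv:2405.14051.
11. F. Biggs, A. Schrab, A. Gretton. MMD-FUSE: learning and combining kernels for two-sample testing without data splitting. NeurIPS, 2023.
12. B. Sriperumbudur, K. Fukumizu, A. Gretton, G. Lanckriet, B. Schölkopf. Kernel choice and classifiability for RKHS embeddings of probability distributions. NeurIPS, 2009.
13. C. Cortes, M. Mohri, A. Rostamizadeh. Generalization bounds for learning kernels. ICML, 2010.
14. Y. Ying, C. Campbell. Rademacher chaos complexities for learning the kernel problem. Neural Computation 22, 2010.
15. Y. Lei, L. Ding. Refined Rademacher chaos complexity bounds with applications to the multikernel learning problem. Neural Computation 26, 2014.
16. A. Beskos, O. Papaspiliopoulos, G. Roberts, P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. JRSS B 68, 2006.
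17. P. Kar, H. Karnick. Random feature maps for dot product kernels. AISTATS, 2012.
18. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
19. A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
20. Y. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

# Supplementary Material

## EC.1. Technical Lemmas

For a signed measure $\eta$ of total mass zero, define
$$\|\eta\|_z=K_{|z|}[\eta]^{1/2},\qquad\|\eta\|_*=\max_{z\in\mathcal Z}\|\eta\|_z .$$
Both are seminorms, because $K_{|z|}$ is positive semidefinite. Maxima over $\mathcal Z$ exist and are measurable by compactness and continuity.

**Lemma 1 (Domination).** For measures $\eta,\eta'$ of mass zero, $|K_z[\eta,\eta']|\le\|\eta\|_z\|\eta'\|_z$. In particular, $\Delta=\|\gamma\|_*^2$. Moreover, $\|\delta_x-\delta_y\|_*^2\le4M$ for all $x,y$ in the sample space, which is $[-R,R]^D$ in Setting (III). Hence $\Delta\le4M$.

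*Proof.* Adding a constant to a kernel does not change its value on measures of mass zero. In (I)–(II), up to such a constant,
$$K_z=\sum_aw_aG_a,\qquad K_{|z|}=\sum_a|w_a|G_a,\qquad \sum_a|w_a|\le M,$$
where each $G_a$ is some $k_s$ or $k_sk_{s'}$. Each $G_a$ is positive semidefinite and bounded by one. The first claim follows by applying Cauchy–Schwarz to each $G_a$ and then to the sum. The bound on $\|\delta_x-\delta_y\|_*$ follows from $G_a[\delta_x-\delta_y]\le4$.

For the Gaussian kernel, $K_z=K_{|z|}$ and $K_z[\delta_x-\delta_y]=2(1-K_z(x,y))\le2$. In (III) this is also at most $4b$, because $\psi_s\le2b$.

Finally, $\Delta=\|\gamma\|_*^2$ because $|z|\in\mathcal Z$, and $\|\gamma\|_*\le\mathbb E\|\gamma_1\|_*\le2\sqrt M$. ∎

For the rest of this section, fix the data. Let $\xi_1,\dots,\xi_n$ be independent uniform signs. For any symmetric function $G$, define
$$Q(G)=\frac1{32n}\sum_{i\ne j}\xi_i\xi_j\,G[\gamma_i,\gamma_j],\qquad\|G\|_n^2=\frac1{4n^2}\sum_{u,u'}G(u,u')^2,$$
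where $u,u'$ range over the $2n$ pooled points, with multiplicity. The map $Q$ is linear and vanishes on constants.

**Lemma 2 (Chaos Moment Bound).** If $A$ has zero diagonal and $\|A\|_F\le1$, then $\mathbb E\exp(\xi^{\rm T}A\xi/8)\le2$. Consequently, $\mathbb E_\xi e^{Q(G)}\le2$ whenever $\|G\|_n\le1$.

*Proof.* The decoupling inequality [18, Theorem 6.1.1] states that $\mathbb E f(\xi^{\rm T}A\xi)\le\mathbb Ef(4\xi^{\rm T}A\xi')$ for convex $f$ and an independent copy $\xi'$. Since $\cosh t\le e^{t^2/2}$, we may then replace $\xi$ and $\xi'$ in turn by independent standard Gaussian vectors $g,g'$. If $s_j$ are the singular values of $A$, this gives
$$\mathbb Ee^{\xi^{\rm T}A\xi/8}\le\mathbb Ee^{g^{\rm T}Ag'/2}=\prod_j(1-s_j^2/4)^{-1/2}\le(3/4)^{-1/2}\le2 .$$
For the second claim, each $G[\gamma_i,\gamma_j]$ is a signed sum of four values of $G$. Thus $\sum_{i,j}G[\gamma_i,\gamma_j]^2\le16n^2\|G\|_n^2$. Take $A_{ij}=G[\gamma_i,\gamma_j]/(4n)$ for $i\ne j$. ∎

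**Lemma 3 (Change of Measure).** Let $(G_a)$ be a countable family with $\|G_a\|_n\le1$, and let $\pi$ be a positive probability vector. Put $L=\log(1+\sum_a\pi_ae^{Q(G_a)})\ge0$. Then $\mathbb E_\xi L\le\log3$, and every finitely supported probability vector $\rho$ satisfies
$$\sum_a\rho_aQ(G_a)\le L+\mathrm{KL}(\rho\|\pi).$$
In particular, $Q(G_a)\le L+\log(1/\pi_a)$ for all $a$.

*Proof.* The bound on $\mathbb E_\xi L$ follows from Jensen's inequality and Lemma 2. Jensen's inequality also gives $\sum_{a:\rho_a>0}\rho_a\log(\pi_ae^{Q(G_a)}/\rho_a)\le L$. ∎

**Lemma 4 (Linear Combinations).** Suppose $\|G_a\|_n\le1$ for $a\in[p]$, and let $1\le k\le p$. Then
$$\mathbb E_\xi\sup\Big\{Q\Big(\sum_aw_aG_a\Big):w\ge0,\ \|w\|_2=1,\ \|w\|_1\le\sqrt k\Big\}\le3\sqrt k\log(ep/k).$$

*Proof.* Let $h=\|w\|_1$. Apply Lemma 3 with $\rho=w/h$ and uniform $\pi$. By Jensen's inequality, $\mathrm{KL}(\rho\|\pi)\le\log(p\|\rho\|_2^2)=\log(p/h^2)$. Therefore
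$$Q\Big(\sum_aw_aG_a\Big)\le h\big(L+\log(p/k)\big)+2h\log(\sqrt k/h)\le\sqrt k\big(L+\log(ep/k)\big),$$
where we used $h\log(\sqrt k/h)\le\sqrt k/e$. Take expectations. ∎

**Lemma 5 (Poisson Mixtures).** Let $\phi_1,\dots,\phi_D$ be symmetric functions with values in $[0,B]$, where $B>0$. For a probability vector $w\in\mathbb R^D$, let $E_w=\exp(-\sum_sw_s\phi_s)$.

(i) For every real $r\in[1,D]$,
$$\mathbb E_\xi\sup_wQ(E_w)\le\min\{1,B\}(\log3+r)+B\log(eD/r).$$

(ii) If $F_1,\dots,F_D$ are symmetric and $\|F_s\|_n\le\kappa$ for all $s$, then
$$\mathbb E_\xi\max_s\sup_wQ(F_sE_w)\le\kappa(3+B)\log(eD).$$

*Proof.* For $N\in\{0,1,\dots\}^D$, let $G_N=\prod_s(1-\phi_s/B)^{N_s}$, which takes values in $[0,1]$. If the $N_s$ are independent Poisson variables with means $Bw_s$, their generating functions give
$$E_w=\mathbb E_NG_N,\qquad\mathbb E\|N\|_1=B,\qquad\mathbb P(N\ne0)\le\min\{1,B\}. \tag{3}$$
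Take the product geometric prior $\pi_N=(1-p)^Dp^{\|N\|_1}$ with $p=r/(D+r)$. It does not depend on $w$, and
$$\log(1/\pi_N)=D\log(1+r/D)+\|N\|_1\log(1+D/r)\le r+\|N\|_1\log(eD/r).$$
Since $Q(G_0)=Q(1)=0$, Lemma 3 gives, for every $N$,
$$Q(G_N)\le\mathbf 1\{N\ne0\}(L+r)+\|N\|_1\log(eD/r).$$
Averaging with (3) gives a bound on $Q(E_w)$ that is free of $w$. Taking $\mathbb E_\xi$ proves (i).

For (ii) we may assume $\kappa>0$. Apply Lemma 3 to the functions $F_sG_N/\kappa$, indexed by $(s,N)$, with prior $\pi_N/D$ and $r=1$. This gives
$$Q(F_sG_N)\le\kappa\big(L+\log(eD)+\|N\|_1\log(eD)\big).$$
Average over $N$, take the supremum over $s$ and $w$, and then take $\mathbb E_\xi$. ∎

## EC.2. Complexity of the Kernel Families

**Lemma 6.** In each of Settings (I)–(V),
$$\mathbb E\max_{z\in\mathcal Z}Q(K_{|z|})\le CM\Lambda,$$
where the expectation is over the data and the signs.

*Proof.* **Settings (I) and (II).** We have $\|z\|_1\le\sqrt d$. For the terms $k_s$, apply Lemma 4 with $(p,k)=(D,d)$. For the terms $k_sk_{s'}$, apply it with $(p,k)=(D^2,d^2)$ and $w=|z|\otimes|z|$. This gives $3M\Lambda$ in (I) and $6M\Lambda$ in (II).

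In the remaining settings, put $w_s=(z^{(s)})^2$. Then $w$ is a probability vector.

**Setting (V).** We use two facts from [19]. First, a monotone transform of a $d$-dimensional vector space of functions is a VC-subgraph class of index at most $d+2$ (Lemmas 2.6.15 and 2.6.18). Second, a VC-subgraph class of index $V$ bounded by one has $L_2(P)$ covering number at most $CV(16e)^V\epsilon^{-2(V-1)}$ at radius $\epsilon\in(0,1)$, for every probability measure $P$ (Theorem 2.6.7).

Apply these facts to each of the $\binom Dd\le e^\Lambda$ possible supports of $z$. For $j\ge1$, we obtain a $2^{-j}$-net $\mathcal N_j\subseteq\{K_z:z\in\mathcal Z\}$ in $\|\cdot\|_n$, with $\log|\mathcal N_j|\le Cj\Lambda$. Put $\mathcal N_0=\{0\}$ and
$$\mathcal L_j=\{0\}\cup\{G-G':G\in\mathcal N_j,\ G'\in\mathcal N_{j-1},\ \|G-G'\|_n\le3\cdot2^{-j}\}.$$
On the pooled sample, every $K_z$ is a telescoping sum with one term from each $\mathcal L_j$. Lemma 2 and Jensen's inequality give
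$$\mathbb E_\xi\max_zQ(K_z)\le\sum_{j\ge1}\mathbb E_\xi\max_{G\in\mathcal L_j}Q(G)\le\sum_{j\ge1}3\cdot2^{-j}\log(2|\mathcal L_j|)\le C\Lambda .$$

**Setting (III).** If $b>d$, then $M=1$ and $r=d$, so the bound for (V) applies. Otherwise $r=\max\{1,b\}$ and $b=Mr$. Lemma 5(i) with $\phi_s=\psi_s$ and $B=2b$ gives the bound $2M(\log3+r)+2M\Lambda\le7M\Lambda$.

**Setting (IV).** By the bound for (V), we may assume $r=b\log(eb)\le d$. We truncate $\psi_s$ at a continuum of levels. Put $a_s(x)=(x^{(s)}/R)^2$, so that
$$\psi_s(x,x')\le b\big(a_s(x)+a_s(x')\big). \tag{4}$$
For $v>0$, define
$$K_w^v=\exp\Big(-\sum_sw_s\min\{\psi_s,2bv\}\Big),\qquad Y_v=\max_s\frac1{2n}\sum_u(a_s(u)-v)_+ .$$
The $2n$ pooled points are independent, and each satisfies $\mathbb Ee^{(a_s(u)-v)_+}\le1+e^{1-v}$. Hence $\mathbb Ee^{2nY_v}\le D(1+e^{1-v})^{2n}$. With $\ell=\log(eD)$, Jensen's inequality gives
$$\mathbb EY_v\le\frac{\ell}{2n}+e^{1-v}. \tag{5}$$

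Let $v_0=4\log(eb)$, $v_1=\max\{v_0,\log(n/\ell)\}$ and $F_{s,v}=-\mathbf 1\{\psi_s>2bv\}$. At each pair of points, $K_w^v$ is absolutely continuous in $v$. Integrating its derivative yields
$$K_z=K_w^{v_0}+(K_z-K_w^{v_1})+2b\int_{v_0}^{v_1}\sum_sw_sF_{s,v}K_w^v\,dv .$$
We bound the expected supremum of $Q$ on each of the three terms.

*First term.* Lemma 5(i) with $B=2bv_0=8r$ gives at most $C\Lambda$.

*Second term.* By (4),
$$|K_z-K_w^{v_1}|(u,u')\le b\sum_sw_s\big[(a_s(u)-v_1)_++(a_s(u')-v_1)_+\big].$$
Since $|Q(G)|\le(32n)^{-1}\sum_{u,u'}|G(u,u')|$, we get $|Q(K_z-K_w^{v_1})|\le nbY_{v_1}/4$. By (5) and $e^{-v_1}\le\ell/n$, the expectation of this bound is at most $b\ell$.

*Third term.* By (4), $F_{s,v}(u,u')\ne0$ forces $a_s(u)>v$ or $a_s(u')>v$. At most a fraction $Y_{v-1}$ of the pooled points have $a_s>v$. Thus $\|F_{s,v}\|_n^2\le2Y_{v-1}$ for every $s$.

For $v_0\le v<v_1$ we have $\ell/n\le e^{-v}$. Then (5) gives $\mathbb E[2Y_{v-1}]\le(1+2e^2)e^{-v}\le16e^{-v}$. Apply Lemma 5(ii) conditionally on the data, with $\kappa=\sqrt{2Y_{v-1}}$ and $B=2bv$. The contribution of this term is at most
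$$2b\int_{v_0}^\infty4e^{-v/2}(3+2bv)\,\ell\,dv\le Cb^2\ell\,v_0e^{-v_0/2}\le Cb\ell ,$$
because $e^{-v_0/2}=(eb)^{-2}$ and $v_0\le4b$.

Finally, $b\le r\le b^2$, so $b\ell=b\log(eD/r)+b\log r\le\Lambda+2r\le3\Lambda$. ∎

## EC.3. Proofs of the Upper Bounds in Section 5

**Proof of Proposition 1.** Let $W=\|\widehat\gamma-\gamma\|_*$. By Lemma 1,
$$\Big\|\frac1n\sum_i\xi_i\gamma_i\Big\|_*^2\le\frac{32\max_zQ(K_{|z|})+4M}{n}.$$
The seminorm $\|\cdot\|_*$ is a supremum of integrals over unit balls of reproducing kernel Hilbert spaces, so symmetrization applies. With Lemma 6, it gives
$$\mathbb EW\le2\,\mathbb E\Big\|\frac1n\sum_i\xi_i\gamma_i\Big\|_*\le C\sqrt{M\Lambda/n}.$$
Replacing one pair $(x_i,y_i)$ changes $W$ by at most $4\sqrt M/n$. By McDiarmid's inequality, $W\le\mathbb EW+\sqrt{8Mt/n}$ with probability at least $1-e^{-t}$. For a large enough $C_1\ge8$, this event implies $W^2\le\varepsilon$.

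On this event, Lemma 1 gives
$$|K_z[\widehat\gamma]-K_z[\gamma]|=\big|2K_z[\gamma,\widehat\gamma-\gamma]+K_z[\widehat\gamma-\gamma]\big|\le2\sqrt{\Delta\varepsilon}+\varepsilon .$$
Also $K_z[\widehat\gamma]=\frac{n-1}n\widehat{\mathrm{MMD}}^2(K_z)+n^{-2}\sum_iH_{i,i}$ and $|H_{i,j}|\le4M$. So $K_z[\widehat\gamma]$ and $\widehat{\mathrm{MMD}}^2(K_z)$ differ by at most $8M/n\le\varepsilon$. This proves the first bound.

The quantity $\widehat\sigma^2(K_z)$ is four times the empirical variance of the $n$ numbers $K_z[\gamma_i,\widehat\gamma]$. Each has magnitude at most $2\sqrt M(\sqrt\Delta+\sqrt\varepsilon)$, which proves the second bound.

For a fixed $z$, repeat the argument with $\|\cdot\|_z$. This is a Hilbert seminorm, so $\mathbb E\|\widehat\gamma-\gamma\|_z^2\le4M/n$ and Lemma 6 is not needed. ∎

**Proof of Proposition 2.** Let $z^*$ attain $\Delta$, and put $E=2\sqrt{\Delta\varepsilon}+2\varepsilon$. On the event of Proposition 1,
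$$\mathrm{MMD}^2(K_{\hat z})\ge\widehat F(\hat z)-E\ge\widehat F(z^*)-\omega-E\ge\Delta-2E-16\lambda M(\sqrt\Delta+\sqrt\varepsilon)^2-\omega .$$
Expand the square and use $16\lambda M\le1/2$. ∎

**Proof of Theorem 1.** Under $\mathcal H_0$, the statistics $T,T_1,\dots,T_{N_p}$ are exchangeable given the training data. This gives the type-I bound. For the type-II bound, set $C_0=2500C_1$.

*Training stage.* Apply Proposition 2 with $\varepsilon=\Delta/2500$, that is, with $t=n_{\rm Tr}\Delta/(C_0M)-\Lambda$. If $t<0$, then (2) is trivial. Otherwise, except with probability at most the first term of (2),
$$\mathrm{MMD}^2(K_{\hat z})\ge(0.5-0.1-0.002-0.125)\Delta\ge\Delta/4 .$$

*Testing stage.* Condition on any $\hat z\in\mathcal Z$ with $\mathrm{MMD}^2(K_{\hat z})\ge\Delta/4$, and write $n=n_{\rm Te}$. The fixed-$z$ part of Proposition 1, with $\varepsilon=\Delta/2500$, gives
$$\mathbb P(T<\Delta/5)\le\exp\big(1-n\Delta/(C_0M)\big). \tag{6}$$

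A uniform permutation remains uniform if, independently for each $i$, we swap the two points of the $i$-th pair with probability $1/2$. Given the testing data and the pairs before these swaps, a permuted statistic therefore has the form
$$\frac1{n(n-1)}\sum_{i\ne i'}\xi_i\xi_{i'}H_{i,i'},\qquad|H_{i,i'}|\le4M.$$
Lemma 2 with $A_{ii'}=H_{i,i'}/(4Mn)$ gives $\mathbb E\exp((n-1)T_j/(32M))\le2$. Hence
$$\mathbb P(T_j\ge\Delta/5)\le p_0:=2\exp\big(-n\Delta/(320M)\big).$$

Suppose $T\ge\Delta/5$ and the test does not reject. Then at least $\lfloor\alpha(N_p+1)\rfloor\ge\alpha(N_p+1)/2$ of the $T_j$ are at least $\Delta/5$. By Markov's inequality, this has probability at most $2p_0/\alpha$. Adding (6) and using $e+4/\alpha\le7/\alpha$ gives the second term of (2). ∎

**Proof of Corollary 2.** Setting (I) is Theorem 1 with $\lambda=\omega=0$.

In Setting (II), the proofs of Lemmas 1 and 6 use only that the coefficients of the $k_sk_{s'}$ have Euclidean norm $1$ and $\ell_1$ norm at most $d$. They therefore apply to the family (1), with $K_{|V|,|z|}$ in place of $K_{|z|}$. So does the proof of Theorem 1. Taking $V=zz^{\rm T}$ shows that the largest squared MMD in (1) is at least $\Delta$, and (2) is decreasing in $\Delta$. ∎

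## EC.4. Proofs of the Lower Bounds in Section 5

We first construct many weakly correlated perturbations of one distribution, each visible to some kernel in the family.

**Lemma 7 (Hard Alternatives).** Under Assumption 1, in each setting there are $\mu\in\mathcal P$ and a finite family of $\{\pm1\}$-valued functions $g_\theta$, each with $\mu$-mean zero, such that:

(a) $(1+\tau g_\theta)\mu\in\mathcal P$ for all $\theta$ and $\tau\in[0,1/2]$;

(b) $\|g_\theta\mu\|_*^2\ge M/C_2$ for all $\theta$;

(c) $\mathbb E\exp\big(\frac\Lambda{96}\langle g_\theta,g_{\theta'}\rangle\big)\le7$, where $\theta,\theta'$ are independent and uniform and the inner product is that of $L_2(\mu)$.

*Proof.* In each construction, unused coordinates are set to zero.

**Settings (I) and (II).** Form $m=\lfloor D/d\rfloor$ disjoint blocks of $d$ coordinates. Draw independent uniform signs $U_1,\dots,U_m$. Set each coordinate $s$ of block $j$ to $u_s^+$ or $u_s^-$ according to $U_j$. Let $\mu$ be the resulting law, and let $g_\theta=U_\theta$ for $\theta\in[m]$. Property (a) is immediate.

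The marginal of $g_\theta\mu$ on block $\theta$ is $\frac12(\delta_{u^+}-\delta_{u^-})$. By Assumption 1, $G[g_\theta\mu]\ge1/4$ for $G=k_s$ and $G=k_sk_{s'}$ with $s,s'$ in that block. Taking $z$ equal to $d^{-1/2}$ on the block gives $K_z[g_\theta\mu]\ge M/4$.

Finally, $\langle g_\theta,g_{\theta'}\rangle=\mathbf 1\{\theta=\theta'\}$. The expectation in (c) is at most $1+e^\Lambda/m\le1+2e<7$.

**Gaussian kernel, $r<4$.** In Setting (V), put $R=\sigma$, so that $M=\min\{1,b\}$ in all three settings. Let $\mu$ be uniform on $\{\pm R\}^D$, and let $g_\theta(x)=x^{(\theta)}/R$ for $\theta\in[D]$. Every distribution on $\{\pm R\}^D$ belongs to $\mathcal P$, which gives (a).

With $z=e_\theta$, we get $K_z[g_\theta\mu]=(1-e^{-2b})/2\ge M/4$. The $g_\theta$ are orthonormal and $\Lambda\le4\log(eD)$, so the expectation in (c) is at most $1+e$.

**Gaussian kernel, $r\ge4$.** Here $M=1$. Put
$$q=\lfloor r/4\rfloor,\qquad m=\lfloor D/(4q)\rfloor\ge1,\qquad h=\sigma\sqrt q .$$
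We use two disjoint groups of $2qm$ coordinates, which are independent and identically distributed under $\mu$. Index the coordinates of one group by $(j,l,a)\in[q]\times[m]\times\{\pm1\}$. Draw $J$ uniformly from $[q]$ and, independently, $U$ uniformly from $\{\pm1\}^m$. Set
$$x^{(j,l,a)}=h\,\mathbf 1\{J=j,\ U_l=a\}.$$
Both $J$ and $U$ can be read from $x$.

A *selector* $\vartheta$ for a group chooses one coordinate $(j,l_j,a_j)$ for each $j\in[q]$. It defines the mean-zero sign $f_\vartheta=a_JU_{l_J}$. Let $\theta=(\vartheta_1,\vartheta_2)$ consist of one selector for each group. Let $g_\theta=f_{\vartheta_1}f_{\vartheta_2}$, with each factor evaluated on its own group.

*Proof of (a).* Setting (V) imposes no condition. In Setting (III), $q\le b$, so $h\le R$.

In Setting (IV), each group has the same law under $(1+\tau g_\theta)\mu$ as under $\mu$, because the factor from the other group has mean zero. A used coordinate therefore equals $h$ with probability $1/(2q)$, and
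$$\mathbb Ee^{(x^{(s)}/R)^2}=1+\frac{e^{q/b}-1}{2q}.$$
If $q\le b$, this is at most $e$. If $q>b$, then $4q\le b\log(eb)$ gives $e^{q/b}\le(eb)^{1/4}\le2q$, so it is at most $2$.

*Proof of (b).* Let $z$ equal $(2q)^{-1/2}$ on the $2q\le d$ chosen coordinates. In one group, the vector of chosen coordinates equals $he_J$ if $f_\vartheta=1$, and equals $0$ otherwise. The marginal of $g_\theta\mu$ on the chosen coordinates is thus $\eta\otimes\eta$, where
$$\eta=\frac12\Big(\frac1q\sum_{j=1}^q\delta_{he_j}-\delta_0\Big).$$
The kernel $K_z$ is a product of two identical factors $K'$, one for each group. With $\kappa=e^{-1/4}$, we have $K'(0,he_j)=\kappa$ and $K'(he_j,he_{j'})=\kappa^2$ for $j\ne j'$. Hence
$$K'[\eta]=\frac14\Big((1-\kappa)^2+\frac{1-\kappa^2}q\Big),\qquad K_z[g_\theta\mu]=K'[\eta]^2\ge\frac{(1-\kappa)^4}{16}.$$

*Proof of (c).* For independent uniform selectors $\vartheta,\vartheta'$,
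$$X:=\langle f_\vartheta,f_{\vartheta'}\rangle=\frac1q\sum_{j=1}^q\zeta_j,\qquad\zeta_j=a_ja_j'\,\mathbf 1\{l_j=l_j'\}.$$
The $\zeta_j$ are independent. Each equals $1$ or $-1$ with probability $1/(2m)$ apiece, and equals $0$ otherwise.

Let $\ell_m=\log(2m)$. For $k\ge1$ we have $\ell_m^k\le k!\,e^{\ell_m}=2m\,k!\le m(2k)!/k!$. Therefore
$$\mathbb Ee^{t\zeta_j}=1+\sum_{k\ge1}\frac{t^{2k}}{m(2k)!}\le e^{t^2/\ell_m}.$$
With $S=q\ell_m$, it follows that $\mathbb Ee^{tX}\le e^{t^2/S}$ for all real $t$.

Now $\langle g_\theta,g_{\theta'}\rangle$ has the law of $XX'$, where $X'$ is an independent copy of $X$. Let $Z$ be an independent standard normal variable. For $0\le t\le S/4$,
$$\mathbb Ee^{tXX'}\le\mathbb Ee^{t^2X^2/S}=\mathbb Ee^{t\sqrt{2/S}\,ZX}\le\mathbb Ee^{2t^2Z^2/S^2}=(1-4t^2/S^2)^{-1/2}\le2 .$$
We have $q\ge r/8$ and $2m\ge\max\{2,D/r\}$, so $\log(eD/r)\le3\ell_m$. Thus $S\ge\Lambda/24$, and $t=\Lambda/96$ is admissible. ∎

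**Proof of Theorem 2.** For the upper bound, apply Theorem 1 with
$$n_{\rm Tr}=\Big\lceil\frac{C_0M}{\Delta_0}\Big(\Lambda+\log\frac2\beta\Big)\Big\rceil,\qquad n_{\rm Te}=\Big\lceil\frac{C_0M}{\Delta_0}\log\frac{14}{\alpha\beta}\Big\rceil .$$

For the lower bound, assume $\Delta_0\le M/(4C_2)$. Take $\mu$ and $g_\theta$ from Lemma 7, and set
$$\tau=\sqrt{C_2\Delta_0/M}\le1/2,\qquad\nu_\theta=(1+\tau g_\theta)\mu .$$
By (a), (b) and Lemma 1, $\nu_\theta\in\mathcal P$ and $\Delta(\mu,\nu_\theta)\ge\Delta_0$. Consider a test that meets the requirements of Definition 2 with sample size $n$. We compare the null pair $(\mu,\mu)$ with the pairs $(\mu,\nu_\theta)$. The first sample has the same law in all cases, so it does not affect the divergences below.

*Dependence on $\Lambda$.* We use the second moment method [20]. Suppose $n\tau^2\le\Lambda/288$. By (c) and Jensen's inequality,
$$1+\chi^2\big(\mathbb E_\theta\nu_\theta^{\otimes n}\,\big\|\,\mu^{\otimes n}\big)=\mathbb E\big(1+\tau^2\langle g_\theta,g_{\theta'}\rangle\big)^n\le\mathbb Ee^{n\tau^2\langle g_\theta,g_{\theta'}\rangle}\le7^{1/3}<2 .$$
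The total variation distance is at most $\frac12\sqrt{\chi^2}<\frac12$. This contradicts $\alpha+\beta\le1/2$. Hence $n\tau^2>\Lambda/288$.

*Dependence on $\alpha$ and $\beta$.* Fix $\theta$. We have
$$\mathrm{KL}(\nu_\theta\|\mu)\le\chi^2(\nu_\theta\|\mu)=\tau^2,\qquad\mathrm{KL}(\mu\|\nu_\theta)=-\tfrac12\log(1-\tau^2)\le\tau^2 .$$
The divergence between Bernoulli laws with means $p$ and $p'$ is at least $p\log(1/p')-\log2$. Data processing, applied to the rejection event, gives
$$n\tau^2\ge\tfrac34\log(1/\alpha)-\log2\ge\tfrac14\log(1/\alpha).$$
The acceptance event and the reverse divergence give $n\tau^2\ge\frac14\log(1/\beta)$ in the same way.

Averaging the three lower bounds on $n\tau^2$ and substituting $\tau^2=C_2\Delta_0/M$ completes the proof. ∎

**Proof of Corollary 1.** Follow the given rule by Steps 3–4 of Algorithm 1, with $\alpha=1/4$ and $n_{\rm Te}=\lceil C_0M\log(224)/\Delta_0\rceil$ fresh samples. By the testing stage in the proof of Theorem 1, the resulting test has type-II error at most $1/8+1/8$. Theorem 2 gives $n_{\rm Tr}+n_{\rm Te}\ge M\Lambda/(C\Delta_0)$. The claim follows because $n_{\rm Te}\le CM/\Delta_0$. ∎
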